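# A Mixing Threshold for One-Side Slices of Antiferromagnetic Ising Models on Random Regular Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the antiferromagnetic Ising model on a random $\Delta$-regular bipartite graph, conditioned on the number of occupied vertices on one side. For large constant $\Delta$, external field $\lambda\le1$ and edge interaction $\beta\in[0,1)$, we determine, up to a polylogarithmic factor in $\Delta$, when the down-up walk mixes rapidly on all of these slices. With high probability, it does so if $\lambda(1-\beta)^{3/2}\lesssim\Delta^{-1/2}\ln^{-3}\Delta$, and some slice needs exponential time if $\lambda(1-\beta)^{3/2}\gtrsim\Delta^{-1/2}\ln^{1/2}\Delta$. In the first regime we obtain an FPRAS for the partition function of every slice. Rapid mixing follows from a Bochner inequality whose second-order term pays for badly expanding links. Torpid mixing follows from an overlap gap.

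## 1 Introduction

The *antiferromagnetic Ising model* on a graph $G=(V,E)$, with external field $\lambda>0$ and edge interaction $\beta\in[0,1)$, gives a set $S\subseteq V$ the weight $\lambda^{|S|}\beta^{|E(G[S])|}$. The sum of all weights is the partition function $Z_G(\lambda,\beta)$. The case $\beta=0$ is the hard-core model.

Let $G$ be a uniformly random $\Delta$-regular bipartite graph with sides $V_L,V_R$ of size $n$. Beyond the tree uniqueness threshold, typical configurations favor one side, and Glauber dynamics needs exponential time to change sides. One can try to remove this bottleneck by prescribing $|S\cap V_L|=s$. Let $Z_s^L$ be the total weight of these configurations. The conditional law of $S\cap V_L$ is the *one-side slice*
$$\mu_s^L(A)\propto\prod_{v\in V_R}\bigl(1+\lambda\beta^{d_A(v)}\bigr),\qquad A\in\binom{V_L}{s},$$
where $d_A(v)$ counts the edges between $v$ and $A$. The *down-up walk* $P_s$ deletes a uniform element of $A$, and then adds an element with probability proportional to the weight of the resulting set.

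Kocurek, Oveis Gharan and Tjowasi [KOT26] introduced these slices for $\beta=0$. They proved rapid mixing for $\lambda\lesssim\Delta^{-1/2}$ and densities $s/n$ between about $\ln\Delta/(2\Delta)$ and $O(\lambda)$. Li and Yang [LY26] treated a corresponding range of densities for general $\beta$, when $\lambda$ is at most a small constant and $\lambda(1-\beta)\lesssim\Delta^{-1/2}$. Both works use the slices as a tool for approximating $Z_G$, and so need only some of them. We ask about the slices themselves.

> *When does fixing the size of one side remove every bottleneck, whichever size is fixed?*

We answer this up to a polylogarithmic factor. The governing parameter turns out to be $\lambda(1-\beta)^{3/2}$.

In the following statements, $c_0>0$ is a small absolute constant and $C_0,\Delta_0$ are large ones. The parameters
$$\Delta\ge\Delta_0,\qquad\lambda\in(0,1],\qquad\beta\in[0,1)$$
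are fixed, and the conclusions hold with high probability over $G$ as $n\to\infty$.

**Theorem 1.1.**

(a) *If $\lambda(1-\beta)^{3/2}\le c_0/(\sqrt\Delta\ln^3\Delta)$, then for every $1\le s\le n-1$ the walk $P_s$ has spectral gap $\Omega_\Delta(1/s)$ and mixing time $O_\Delta(n^2)$.*

(b) *If $\lambda(1-\beta)^{3/2}\ge C_0\sqrt{(\ln\Delta)/\Delta}$, then $P_s$ has mixing time $e^{\Omega(n)}$ for $s=\lfloor n/((1-\beta)\Delta)\rfloor$.*

**Corollary 1.2.** *Under the condition of Theorem 1.1(a), there is an FPRAS for each of $Z_0^L,\dots,Z_n^L$, and hence for $Z_G(\lambda,\beta)$.*

Above the threshold, the behavior depends on the density. Let $H$ be the binary entropy function, and define
$$\sigma^2(\theta)=\min_{a,b\in\mathbb R}\mathbb E\bigl(\ln(1+\lambda\beta^D)-a-bD\bigr)^2,\qquad D\sim\mathrm{Bin}(\Delta,\theta).$$

**Theorem 1.3.** *Fix $\theta\in(0,1/2]$ and let $s=\lfloor\theta n\rfloor$.*

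(a) *Suppose $\theta\le c_0$ and $\sigma^2(\theta)\ge C_0H(\theta)$. Then every Markov chain with stationary law $\mu_s^L$ that replaces at most $s/8$ vertices per step has mixing time $e^{\Omega(n)}$. Moreover $Z_s^L\le e^{-\sigma^2(\theta)n/8}\,\mathbb E Z_s^L$, where the expectation is taken in the pairing model.*

(b) *Suppose $\lambda(1-\beta)\le c_0/\ln^2\Delta$ and $C_0(\ln\Delta)/\Delta\le(1-\beta)\theta\le c_0/\ln\Delta$. Then $P_s$ has spectral gap at least $1/(2s)$.*

For the hard-core model, $\sigma^2(\theta)=\ln^2(1+\lambda)\Pr[D=0]\Pr[D\ge2]$. Take $\lambda=\Delta^{-a}$ with $0<a<1/2$, fix $\gamma>0$, and let $\Delta$ be large. The slice is then torpid for
$$\Delta^{2a-2+\gamma}\le\theta\le(1-2a-\gamma)\frac{\ln\Delta}{\Delta},$$
and rapidly mixing for $C_0(\ln\Delta)/\Delta\le\theta\le c_0/\ln\Delta$. In particular, the sparsest one-side slices used in [KOT26] are torpid once $a<1/4$.

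### 1.1 Overview of techniques

**The second-order term.** Trickle-down requires every link of codimension two to expand. The link estimate of [LY26] contains the exponential of an average free energy, which is of order $\lambda(1-\beta)\Delta$ at density $1/((1-\beta)\Delta)$. The difficulty comes from right vertices that have few occupied neighbors, although their neighbors are being added at a high rate. Such a state does not last long. We exploit this through a nonnegative term of the Bochner identity that is usually discarded.

**Sparsification.** For the other right vertices, we round the insertion rates to a random set $T$. It then suffices to bound one matrix, uniformly over pairs of sets $(A,T)$. Only right vertices with $\tilde O(1/(1-\beta))$ neighbors in $A\cup T$ contribute, and the bound is $\tilde O(\sqrt{\Delta/(1-\beta)})$. Multiplying by the interaction strength $\lambda(1-\beta)^2$ gives the exponent $3/2$.

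**Overlap gap.** When $\sigma^2(\theta)\gg H(\theta)$, fluctuations of the weights dominate the entropy. We find two distant sets of nearly maximal weight, and show that no two such sets have an intermediate overlap.

### 1.2 Related works and discussion

The closest works are [KOT26] and [LY26]. We use the notation of [LY26] and a multi-class version of its degree-profile estimate. Appendix B of [KOT26] gives an example of a slowly mixing one-side slice. We know of no earlier determination of the threshold on the random graph.

For constant $\lambda$, Theorem 1.1(a) allows $1-\beta$ of order $\Delta^{-1/3}\ln^{-2}\Delta$, compared with $\Delta^{-1/2}$ in [LY26], and it covers all densities. For constant $1-\beta$, both earlier works allow $\lambda$ to be larger by a factor $\ln^3\Delta$ on the densities they treat.

Algorithms for the unconditioned partition function on bipartite expanders appear in [GKSW26, NP26]. Worst-case thresholds for independent sets with both sides constrained are studied in [NPWW26].

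The discrete Bochner method is developed in [BCDP06, KKO13]. It is applied to the hard-core model in [GJM+26] and to trickle-down in [CL26]. Our lower bound combines a second moment with concentration, as in [Fri90]. Its overlap calculation parallels the one for large submatrices of a Gaussian matrix [GL18].

A factor of order $\ln^{7/2}\Delta$ separates the two parts of Theorem 1.1, and we do not close it. Our lower bounds concern local chains from a worst-case start. They do not exclude other algorithms.

### 1.3 Organization of this paper

Section 2 collects preliminaries, and Section 3 proves the matrix bound. Sections 4 and 5 prove rapid and torpid mixing, respectively. Section 6 gives the approximation scheme. Routine estimates are deferred to Appendix A.

## 2 Preliminaries

### 2.1 Notations

Put $\varepsilon=1-\beta$ and $\ell=\ln\Delta$, and let $0^0=1$. The letters $c,C$ denote positive absolute constants that may change between occurrences and do not depend on $c_0,C_0$. We write $A+x$ for $A\cup\{x\}$, $N(v)$ for the neighborhood of $v$, and $|u|$ for the Euclidean norm of a vector. For $X\subseteq V_L$, the average of $d_X$ over $V_R$ is $m_X=\Delta|X|/n$. Set
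$$\varphi_j=1+\lambda\beta^j,\qquad\phi_j=\ln\frac{\varphi_j}{\varphi_{j+1}},\qquad\delta_j=\frac{\varphi_j\varphi_{j+2}}{\varphi_{j+1}^2}-1=\frac{\lambda\varepsilon^2\beta^j}{\varphi_{j+1}^2}.$$
Since $1\le\varphi_j\le2$,
$$\tfrac12\lambda\varepsilon\beta^j\le\phi_j\le\lambda\varepsilon\beta^j,\qquad\tfrac14\lambda\varepsilon^2\beta^j\le\delta_j\le\lambda\varepsilon^2\beta^j.\tag{2.1}$$

### 2.2 Useful inequalities

**Lemma 2.1.** *Let $p,\Phi$ be distributions on a finite set, let $K=\mathrm{KL}(p\|\Phi)$, and write $\|W\|_p=(\mathbb E_pW^2)^{1/2}$. For every real function $W$:*

1. $\mathbb E_pW\le K+\ln\mathbb E_\Phi e^W$;
2. $|\mathbb E_pW-\mathbb E_\Phi W|\le\sqrt K\,(\|W\|_p+\|W\|_\Phi)$;
3. $\|W\|_p\le\|W\|_\Phi+\sqrt K\max|W|$.

Part 1 is the variational formula for relative entropy. Parts 2 and 3 follow from $|\sqrt p-\sqrt\Phi|^2\le K$ by the Cauchy–Schwarz and triangle inequalities.

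If $D$ is a sum of independent Bernoulli variables with mean $m$, the Chernoff bounds give
$$\Pr[D=d]\le\exp\Bigl(-\frac{(d-m)^2}{2(d+m)}\Bigr),\qquad\Pr[D\ge t]\le2^{-t}\quad(t\ge6m).\tag{2.2}$$

**Lemma 2.2** ([BL06, Lemma 3.3]). *Let $Q$ be a symmetric matrix with zero diagonal whose rows have $1$-norm at most $d$, and let $0<\alpha\le d$. If $|\mathbf 1_X^\top Q\mathbf 1_Y|\le\alpha\sqrt{|X||Y|}$ for all disjoint $X,Y$, then $\|Q\|\le C\alpha(1+\ln(d/\alpha))$.*

### 2.3 Markov chains and mixing time

Mixing times are measured to total variation distance $1/4$ from the worst start. We use two facts from [LP17].

- A reversible positive semidefinite chain, such as $P_s$, has mixing time $O(\mathrm{gap}^{-1}\ln(4/\pi_{\min}))$.
- For any chain with stationary law $\pi$ and any set $\mathcal A$ with $\pi(\mathcal A)\le1/2$, the mixing time is at least $\pi(\mathcal A)$ divided by four times the stationary flow out of $\mathcal A$.

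### 2.4 Random regular bipartite graphs

The *pairing model* joins the $\Delta n$ left half-edges to the $\Delta n$ right half-edges by a uniform perfect matching. An event of high probability in this model also has high probability for $G$ [Wor99].

Consider a partition of $V_L$ into at most five classes $X_i$. Its *profile* $p$ is the law of $(d_{X_i}(v))_i$ for a uniform $v\in V_R$. Let $\Phi$ be the law of this vector when the neighbors of $v$ are replaced by $\Delta$ independent uniform vertices of $V_L$. Call $p$ *admissible* if $np$ is integer-valued and $p$ has the same mean as $\Phi$. In the pairing model, every admissible $p$ satisfies
$$\Pr[\text{the profile is }p]=\exp\bigl(-n\,\mathrm{KL}(p\|\Phi)+O_\Delta(\ln n)\bigr).\tag{2.3}$$
Indeed, the classes seen by the right half-edges are independent samples conditioned on their totals. The conditioning event has probability $n^{-O(1)}$, so (2.3) is the usual estimate for the probability of a type.

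**Proposition 2.3.** *With high probability, $G$ has the following properties.*

- **(G1)** *$\sum_v(d_X(v)-m_X)^2\le9\Delta|X|$ for every $X\subseteq V_L$.*
- **(G2)** *No vertex lies on two different $4$-cycles.*
- **(G3)** *$\sum_v(d_X(v)-1)_+\le4|X|$ for every $X\subseteq V_L$ with $|X|\le2n\Delta^{-4}$.*
- **(G4)** *For every partition of $V_L$ into at most five classes, $\mathrm{KL}(p\|\Phi)$ is at most the entropy of the class densities plus $O_\Delta((\ln n)/n)$.*

The proof is in Appendix A. Sections 3 and 4 use only these four properties.

## 3 Concentration on Random Regular Bipartite Graphs

### 3.1 Exceptional vertices

For nonempty $X\subseteq V_L$, call $v\in V_R$ *exceptional for $X$* if
$$\frac{(d_X(v)-m_X)^2}{d_X(v)+m_X}>24\ell.$$
Let $\Psi_X(v)$ be this ratio if $v$ is exceptional, and $0$ otherwise. The ratio is at most $\max\{d_X(v),m_X\}$. It is at least $d_X(v)/3$ when $d_X(v)\ge3m_X$. Hence
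$$d_X(v)\le3m_X+72\ell+3\Psi_X(v).\tag{3.1}$$

**Lemma 3.1.** *For every nonempty $X\subseteq V_L$, we have $\sum_v\Psi_X(v)\le C\ell|X|$.*

*Proof.* By (2.2), each exceptional value of $d_X$ has $\Phi$-probability at most $e^{-\Psi_X/2}\le\Delta^{-12}$. Thus $\mathbb E_\Phi e^{\Psi_X/4}\le1+2\Delta^{-5}$. If $|X|\ge n\Delta^{-4}$, then Lemma 2.1(1) and (G4) give
$$\frac1{4n}\sum_v\Psi_X(v)\le H(|X|/n)+2\Delta^{-5}+o(1)\le\frac{C\ell|X|}{n}.$$
For smaller $X$, an exceptional vertex has $d_X(v)\ge2$ and $\Psi_X(v)\le2(d_X(v)-1)$, so (G3) applies. ∎

**Lemma 3.2.** *Let $M\ge100\ell$, let $U\subseteq V_L$ satisfy $m_U>3M$, and put $B=\{v:d_U(v)\le M\}$. Then $|B|\le C\ell n/\Delta$. Moreover, any $X\subseteq V_L$ and $B'\subseteq B$ are joined by at most $C\ell(|X|+|B'|)$ edges.*

*Proof.* Every $v\in B$ has $\Psi_U(v)\ge m_U/3$, so Lemma 3.1 gives the first claim. For the second, sum (3.1) over $B'$, and use Lemma 3.1 together with $m_X|B|\le C\ell|X|$. ∎

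### 3.2 A uniform spectral bound

**Proposition 3.3.** *Let $M\ge100\ell$, let $\psi:\mathbb Z_{\ge0}\to[0,1]$, and let $A,T\subseteq V_L$ be disjoint. Put $b_v=\psi(d_A(v))\,\mathbf 1[d_{A\cup T}(v)\le M]$. For every $u\in\mathbb R^T$,*
$$\sum_vb_v\sum_{x\ne y\in N(v)\cap T}u_xu_y\le C\ell^{5/2}\sqrt{\Delta M}\,|u|^2+\frac{C\Delta^2}{\sqrt n}\Bigl(|u|^2+\Bigl(\sum_xu_x\Bigr)^2\Bigr).$$

*Proof.* Let $B=\{v:d_{A\cup T}(v)\le M\}$. We distinguish two cases.

- In the *sparse case* $m_{A\cup T}\le3M$, put $\xi_X=d_X-m_X$ and $\kappa=n^2\,\mathbb E_\Phi[b\,\xi_{\{x\}}\xi_{\{y\}}]$ for distinct $x,y\in T$. By symmetry $\kappa$ does not depend on $x,y$, and $|\kappa|\le4\Delta^2$.
- In the *dense case* $m_{A\cup T}>3M$, put $\xi_X=d_X$ and $\kappa=0$.

**Step 1: centering.** Let $Q$ be the matrix on $T$ with zero diagonal and
$$Q_{xy}=\sum_vb_v\,\xi_{\{x\}}(v)\,\xi_{\{y\}}(v)-\frac\kappa n\qquad(x\ne y).$$
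Its rows have $1$-norm at most $8\Delta^2$. Off the diagonal, it differs from the matrix in the statement by $(\gamma_x+\gamma_y)/n$, where all $|\gamma_x|\le C\Delta^2$. This difference is covered by the last term of the claimed bound.

By Lemma 2.2, it suffices to show that
$$|\mathbf 1_X^\top Q\mathbf 1_Y|\le C\ell^{3/2}\sqrt{\Delta M|X||Y|}\tag{3.2}$$
for disjoint nonempty $X,Y\subseteq T$ with $|X|\le|Y|$. Set
$$\tau=\sqrt{m_Xm_Y},\qquad\eta=\ell M/\Delta,\qquad e_0=\kappa|X||Y|/n^2.$$
Then $\mathbf 1_X^\top Q\mathbf 1_Y=\sum_vb_v\xi_X(v)\xi_Y(v)-ne_0$ and $|e_0|\le4\tau^2$. The right side of (3.2) equals $Cn\ell\sqrt\eta\,\tau$.

**Step 2: removing exceptional vertices.** Say that $v\in B$ is *discarded for $X$* if it is exceptional for $X$, or if we are in the dense case and $m_X\ge\ell$. We claim that
$$\sum_{v\in B}\xi_X(v)^2\le C\ell\Delta|X|,\qquad\sum_{v\text{ discarded}}\xi_X(v)^2\le C\ell M|X|,\tag{3.3}$$
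and that $\xi_X(v)^2\le C\ell(\ell+m_X)$ for every $v\in B$ that is not discarded.

The last assertion follows from the definition of exceptional vertices. We check (3.3) case by case.

- In the sparse case, use (G1) for the first bound. For the second, use Lemma 3.1 and $d_X+m_X\le4M$ on $B$.
- In the dense case with $m_X\ge\ell$, Lemma 3.2 gives $|B|\le C|X|$, and then $\sum_Bd_X^2\le M\sum_Bd_X\le C\ell M|X|$. Both bounds follow because $M<\Delta$.
- In the dense case with $m_X<\ell$, (G1) gives $\sum_vd_X^2\le(9+\ell)\Delta|X|$. An exceptional $v\in B$ has $d_X(v)>24\ell$, so $d_X(v)^2\le3M\Psi_X(v)$, and Lemma 3.1 applies.

The same statements hold for $Y$. By Cauchy–Schwarz, the vertices discarded for $X$ or for $Y$ contribute at most $C\ell\sqrt{\Delta M|X||Y|}$ to (3.2).

Let $W$ equal $0$ on these vertices and $b\,\xi_X\xi_Y$ elsewhere. It is a function of the degrees into the five classes $A$, $X$, $Y$, $T\setminus(X\cup Y)$ and $V_L\setminus(A\cup T)$. Let $p$ be the profile of this partition. It remains to prove
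$$|\mathbb E_pW-e_0|\le C\ell\sqrt\eta\,\tau.\tag{3.4}$$

**Step 3: large sets.** In the sparse case, (G4) gives $\mathrm{KL}(p\|\Phi)\le C\eta$. Expanding over the $\Delta$ independent neighbors gives $\mathbb E_\Phi\xi_X^2\xi_Y^2\le3\tau^2$. Exceptional degrees have $\Phi$-probability $O(\Delta^{-11})$, so Cauchy–Schwarz gives $|\mathbb E_\Phi W-e_0|\le\sqrt\eta\,\tau$. By Lemma 2.1(2),
$$|\mathbb E_pW-e_0|\le C\sqrt\eta\,(\tau+\|W\|_p).\tag{3.5}$$

Suppose $m_Y\ge\ell$. In the dense case, $W=0$ and $e_0=0$. In the sparse case, $\|W\|_p^2\le C\ell m_Y\,\mathbb E_p\xi_X^2\le C\ell\tau^2$ by (G1). So (3.4) holds in both cases.

From now on let $m_Y<\ell$, so that $|W|\le C\ell^2$. Then
$$|\mathbb E_pW-e_0|\le C(\sqrt\eta\,\tau+\ell^2\eta).$$
In the sparse case this follows from (3.5) and Lemma 2.1(3). In the dense case it follows from $|B|/n\le C\eta$. This proves (3.4) when $\tau\ge\ell\sqrt\eta$.

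**Step 4: small sets.** Let $m_Y<\ell$ and $\tau<\ell\sqrt\eta$. Put $W_0=d_Xd_Y\,\mathbf 1[d_X,d_Y\le75\ell]$. By (3.1),
$$\mathbb E_p|W|\le3\tau^2+\mathbb E_pW_0.$$
We have two bounds on the last term:
$$\mathbb E_pW_0\le75\ell m_X,\qquad\mathbb E_pW_0\le2\tau^2+C\ell^3m_Y/\Delta.$$
The first is immediate. For the second, suppose first that $|Y|\ge n\Delta^{-4}$. Apply Lemma 2.1(3) to $\sqrt{W_0}$ and the partition into $X$, $Y$ and the rest. By (G4), the divergence of this partition is at most $C\ell|Y|/n$. If instead $|Y|<n\Delta^{-4}$, use $W_0\le75\ell(d_{X\cup Y}-1)_+$ and (G3).

A minimum is at most a geometric mean, so $\mathbb E_pW_0\le2\tau^2+C\ell^2\tau/\sqrt\Delta$. Since $\tau<\ell\sqrt\eta$ and $\ell/\sqrt\Delta\le\sqrt\eta$, both $\mathbb E_p|W|$ and $|e_0|$ are at most $C\ell\sqrt\eta\,\tau$. This proves (3.4). ∎

## 4 A Bochner Inequality for Slices

Fix $s$ and write $\pi=\mu_s^L$. In this section, $o(1)$ tends to zero as $\min\{s,n-s\}\to\infty$ with $\Delta$ fixed, uniformly in everything else. The set $A$ ranges over $\binom{V_L}{s-2}$, and $x,y$ range over $V_L\setminus A$. Sums over $x\ne y$ are over ordered pairs. Define
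$$q_A(x)=\exp\Bigl(-\sum_{v\in N(x)}\phi_{d_A(v)}\Bigr)\in[2^{-\Delta},1],\qquad J_A(x,y)=\prod_{v\in N(x)\cap N(y)}(1+\delta_{d_A(v)})-1,$$
with $J_A(x,x)=0$. For a constant $c_A>0$ and all $x\ne y$,
$$\pi(A+x+y)=c_A\,q_A(x)q_A(y)(1+J_A(x,y)),\qquad q_{A+y}(x)\ge q_A(x).\tag{4.1}$$
Finally, put $z_A=\sum_xq_A(x)$ and $\zeta_A=z_A/s$.

### 4.1 The second-order term

Let $\mathcal L=s(I-P_s)$, and fix a function $f$ on $s$-sets. For $|B|=s-1$ and $x\notin B$, let
$$D_B(x)=f(B+x)-\mathbb E_{S\sim\pi}[f(S)\mid S\supseteq B].$$
Then $\mathcal Lf(S)=\sum_{x\in S}D_{S-x}(x)$, and
$$\mathcal E:=\langle f,\mathcal Lf\rangle_\pi=\sum_{B,x}\pi(B+x)D_B(x)^2.$$

Let $\nu_A(x,y)\propto\pi(A+x+y)$ be the law of an ordered pair in the link of $A$. In $L^2(\nu_A)$, project $f(A+x+y)$ onto the sums of a function of $x$ and a function of $y$. By symmetry, the projection has the form $\mathrm{const}+g_A(x)+g_A(y)$, where $g_A$ has mean zero. Set
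$$a_A(x)=q_A(x)g_A(x),\qquad R_A(x,y)=D_{A+y}(x)-g_A(x),$$
and
$$\mathcal R=\sum_A\sum_{x\ne y}\pi(A+x+y)R_A(x,y)^2,\qquad\mathcal D=\sum_Ac_A|a_A|^2,$$
$$\mathcal G=\sum_Ac_A\zeta_A\sum_xq_A(x)g_A(x)^2,\qquad\mathcal J=\sum_Ac_A\,a_A^\top J_Aa_A.$$

**Lemma 4.1.** *We have $(\sum_xa_A(x))^2=o(1)|a_A|^2$ and $\mathcal G\le(1+o(1))\mathcal E$. Moreover,*
$$\|\mathcal Lf\|_\pi^2\ge\mathcal E+\mathcal R+(1-o(1))\mathcal D-\mathcal J.$$

*Proof.* Expanding the square and counting terms gives
$$\begin{aligned}\|\mathcal Lf\|_\pi^2&=\mathcal E+\sum_A\sum_{x\ne y}\pi(A+x+y)D_{A+y}(x)D_{A+x}(y),\\(s-1)\mathcal E&=\sum_A\sum_{x\ne y}\pi(A+x+y)D_{A+y}(x)^2.\end{aligned}\tag{4.2}$$
Fix $A$ and drop it from the subscripts of $g,R,a,q,J,z,\nu$. Let $Pg(y)=\mathbb E_\nu[g(x)\mid y]$ be the link walk, and take norms $\|\cdot\|$ in $L^2(\nu)$.

The remainder $f^\perp$ of the projection is symmetric and orthogonal to all functions of one variable. We have $R(x,y)=f^\perp(x,y)-Pg(y)$. Therefore
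$$\begin{aligned}\mathbb E_\nu D_{A+y}(x)^2&\ge\|g\|^2-\|Pg\|^2,\\\mathbb E_\nu D_{A+y}(x)D_{A+x}(y)&=\|f^\perp\|^2-\langle g,Pg\rangle+\langle Pg,P^2g\rangle\\&\ge\|R\|^2-\langle g,Pg\rangle-2\|Pg\|^2.\end{aligned}\tag{4.3}$$

Let $n'=n-s+2$, so that $z=\Theta_\Delta(n')$. The rows of $J$ have sums $O_\Delta(1)$. Hence
$$z(x):=\sum_{y\ne x}q(y)(1+J(x,y))=z+O_\Delta(1).$$
The mean-zero condition reads $\sum_xa(x)z(x)=0$, which gives $(\sum_xa(x))^2=O_\Delta(1/n')|a|^2$. With $\Pi=\sum_xq(x)z(x)$, we obtain
$$\begin{aligned}\Pi\|g\|^2&=(1+o(1))\,z\sum_xq(x)g(x)^2,\\\Pi\langle g,Pg\rangle&=\Bigl(\sum_xa(x)\Bigr)^2-|a|^2+a^\top Ja,\\\Pi\|Pg\|^2&=\sum_y\frac{q(y)}{z(y)}\Bigl(\sum_xa(x)-a(y)+(Ja)(y)\Bigr)^2=O_\Delta(1/n')|a|^2.\end{aligned}$$
Multiply (4.3) by $c_A\Pi$, sum over $A$, and substitute into (4.2). ∎

### 4.2 Absorbing the heavy vertices

Define the truncated insertion rates
$$r_A(x)=\frac{q_A(x)}{q_A(x)+\zeta_A}\in(0,1),\qquad\text{and put}\qquad I_A=\sum_x\frac{a_A(x)^2}{r_A(x)}.$$
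Then $|a_A|^2\le I_A$ and $\sum_Ac_AI_A=\mathcal D+\mathcal G$.

Let $k=\lceil9\ell/\varepsilon\rceil$. Call $v\in V_R$ *heavy for $A$* if
$$2d_A(v)+\sum_{x\in N(v)\setminus A}r_A(x)\ge12k,$$
and *light* otherwise. Put
$$K_A=\sum_{v\text{ heavy}}\delta_{d_A(v)}\sum_{x\ne y\in N(v)\setminus A}|a_A(x)a_A(y)|.$$
We do not bound $K_A$ for an individual link. The next lemma bounds its weighted sum.

**Lemma 4.2.** *If $\min\{s,n-s\}$ is large in terms of $\Delta$, then*
$$\sum_Ac_AK_A\le\lambda\varepsilon^2\,(28\mathcal R+16\mathcal G/\Delta).$$

*Proof.* Let $\sum^{(j)}$ denote summation over the triples $(A,v,x)$ such that $v$ is heavy for $A$, $d_A(v)=j$ and $x\in N(v)\setminus A$. With $y$ ranging over $N(v)\setminus(A+x)$, define
$$X_j=\sum\nolimits^{(j)}\sum_yc_Aq_A(x)q_A(y)g_A(x)^2,\qquad Y_j=\sum\nolimits^{(j)}c_A\zeta_Aq_A(x)g_A(x)^2,$$
$$\mathcal R_j=\sum\nolimits^{(j)}\sum_y\pi(A+x+y)R_A(x,y)^2.$$
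By (2.1) and $2|g_A(x)g_A(y)|\le g_A(x)^2+g_A(y)^2$, we have $\sum_Ac_AK_A\le\lambda\varepsilon^2\sum_j\beta^jX_j$. Also $\sum_jY_j\le\Delta\mathcal G$, and $\sum_j\mathcal R_j\le2\mathcal R$ by (G2). Since $q_A\ge\zeta_Ar_A$, heaviness gives
$$X_j\ge(12k-2j-1)Y_j\ge8kY_j\qquad(j\le k).\tag{4.4}$$
We claim that for $0\le j<\Delta$,
$$X_j\le4(j+1)Y_{j+1}+3\mathcal R_j+o(1)\mathcal R.\tag{4.5}$$

Consider a term $(A,v,x,y)$ of $X_j$. Choose $w\in A$ at distance more than $3$ from $v$, and put $A'=A+y-w$. There are at least $s-2-\Delta^3$ choices of $w$.

The vertex $v$ is heavy for $A'$. Indeed, $d_{A'}(v)=j+1$ and $\zeta_{A'}=(1+o(1))\zeta_A$. On $N(v)\setminus A'$ we have $q_{A'}=q_{A+y}\ge q_A$. So the sum of the rates falls by at most $1+o(1)$, while the degree term rises by $2$.

Since $A+y=A'+w$, the two decompositions of $D_{A+y}(x)$ give
$$g_A(x)^2\le3\bigl(g_{A'}(x)^2+R_A(x,y)^2+R_{A'}(x,w)^2\bigr).$$
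The vertices $x$ and $w$ have no common neighbor, so by (4.1)
$$c_Aq_A(x)q_A(y)\le\pi(A+x+y)=\pi(A'+x+w)=c_{A'}q_{A'}(x)q_{A'}(w).$$
Multiply these inequalities, average over $w$, and sum over the terms of $X_j$. The three squares contribute as follows.

- Given $(A',v,x,w)$, there are at most $j+1$ choices of $y$, and $\sum_wq_{A'}(w)\le s\zeta_{A'}$. So the first square contributes at most $(3+o(1))(j+1)Y_{j+1}$.
- The second contributes at most $3\mathcal R_j$.
- Given $(A',x,w)$, there are at most $\Delta^2$ choices of $(v,y)$. So the third contributes $O_\Delta(1/s)\mathcal R$.

This proves (4.5).

Let $\omega=1-\varepsilon/3$. Then $\omega\ge\max\{\beta,2/3\}$ and $\omega^k\le\Delta^{-3}$. For $j<k$, (4.4) bounds the first term of (4.5) by $X_{j+1}/2$. Hence $\Sigma=\sum_j\omega^jX_j$ satisfies
$$\Sigma\le\tfrac34\Sigma+4\Delta^2\omega^k\mathcal G+7\mathcal R.$$
Thus $\Sigma\le28\mathcal R+16\mathcal G/\Delta$. ∎

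**Corollary 4.3.** *Suppose that $\lambda\varepsilon^2\le1/28$ and that $\min\{s,n-s\}$ is large in terms of $\Delta$. Suppose also that for every $f$ and $A$,*
$$\sum_v\delta_{d_A(v)}\sum_{x\ne y\in N(v)\setminus A}a_A(x)a_A(y)\le\tfrac15I_A+K_A.\tag{4.6}$$
*Then $P_s$ has spectral gap at least $1/(2s)$.*

*Proof.* By (G2), two left vertices have at most two common neighbors, and the pairs with exactly two form a matching. So $a_A^\top J_Aa_A$ exceeds the left side of (4.6) by at most $(\lambda\varepsilon^2)^2|a_A|^2$. Lemma 4.2 now gives $\mathcal J\le\mathcal R+\frac14(\mathcal D+\mathcal G)$.

By Lemma 4.1, $\|\mathcal Lf\|_\pi^2\ge\frac12\langle f,\mathcal Lf\rangle_\pi$. Every nonzero eigenvalue of $\mathcal L$ is therefore at least $1/2$. The walk is irreducible because all weights are positive. ∎

### 4.3 Rapid mixing

Put $M=100k\le C\ell/\varepsilon$. In both proofs below, $\lambda\varepsilon^2\le c_0\le1/28$. We fix $A$ and write $a_x=a_A(x)$, $r_x=r_A(x)$ and $u_x=a_x/r_x$, so that $I_A=\sum_xr_xu_x^2$.

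*Proof of Theorem 1.1(a).* Form $T\subseteq V_L\setminus A$ by including each $x$ independently with probability $r_x$. By Lemma 4.1,
$$\mathbb E\sum_{x\in T}u_x^2=I_A,\qquad\mathbb E\Bigl(\sum_{x\in T}u_x\Bigr)^2\le\Bigl(\sum_xa_x\Bigr)^2+I_A\le2I_A.$$
Apply Proposition 3.3 with $\psi(j)=\delta_j/(\lambda\varepsilon^2)$, and take expectations over $T$:
$$\sum_v\delta_{d_A(v)}\sum_{x\ne y\in N(v)\setminus A}a_xa_y\Pr[d_{A\cup T}(v)\le M\mid x,y\in T]\le\bigl(C\ell^3\lambda\varepsilon^{3/2}\sqrt\Delta+o(1)\bigr)I_A.$$
The right side is at most $I_A/10$ when $c_0$ is small.

It remains to add the same sum with the complementary probabilities. The heavy vertices contribute at most $K_A$. For a light vertex $v$, the conditional mean of $d_{A\cup T}(v)$ is at most $12k+2\le M/6$. By (2.2), the light vertices contribute at most $2^{-M}\Delta^2|a_A|^2\le I_A/10$. This proves (4.6), so Corollary 4.3 settles the case where $\min\{s,n-s\}$ is large.

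If $\min\{s,n-s\}=O_\Delta(1)$, then $\pi$ is within a factor $O_\Delta(1)$ of the uniform distribution. The variances and Dirichlet forms are then comparable as well. The down-up walk for the uniform distribution has gap at least $1/s$, so $P_s$ has gap $\Omega_\Delta(1/s)$.

In all cases $\pi_{\min}\ge4^{-n}$, which gives the mixing time. ∎

*Proof of Theorem 1.3(b).* For large $C_0$ we have $m_A>3M$. All light vertices lie in $B=\{v:d_A(v)\le M\}$. By Lemma 3.2, every subgraph of $G[V_L\cup B]$ has a vertex of degree at most $C\ell$. We can therefore orient this graph with all out-degrees at most $C\ell$.

The light vertices contribute to (4.6) at most
$$2\sum_{v\text{ light}}\delta_{d_A(v)}\Bigl[\Bigl(\sum_{x\to v}|a_x|\Bigr)^2+\Bigl(\sum_{x\leftarrow v}|a_x|\Bigr)^2\Bigr].$$
By Cauchy–Schwarz and lightness, the first square is at most $M\sum_{x\to v}r_xu_x^2$. These terms total at most $C\ell\lambda\varepsilon^2MI_A\le C\ell^2\lambda\varepsilon I_A$.

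The second square is at most $C\ell\sum_{x\leftarrow v}r_x^2u_x^2$. By (2.1),
$$r_x\sum_{v\in N(x)}\delta_{d_A(v)}\le\frac{q_A(x)}{\zeta_A}\cdot2\varepsilon\ln\frac1{q_A(x)}\le\frac{\varepsilon}{\zeta_A}.$$
So these terms total at most $C\ell\varepsilon I_A/\zeta_A$. Lemma 3.2 also gives
$$\sum_x\ln\frac1{q_A(x)}\le\Delta\lambda\varepsilon\,(|B|+n\beta^M)\le C\lambda\varepsilon\ell n.$$
Since $s\le n/2$, Jensen's inequality yields $z_A\ge n/4$, and hence $1/\zeta_A\le4\theta$.

The light vertices thus contribute at most $C(\ell^2\lambda\varepsilon+\ell\varepsilon\theta)I_A\le I_A/5$. Corollary 4.3 applies. ∎

## 5 Torpid Mixing of Slices

Assume the hypotheses of Theorem 1.3(a), and work in the pairing model. We treat $\theta n$ as an integer, since replacing $\theta$ by $s/n$ changes the exponential rates below by $o(1)$.

Let $F(j)$ be $\ln\varphi_j$ minus its best affine approximation under $D\sim\mathrm{Bin}(\Delta,\theta)$. Then $\mathbb EF(D)=\mathbb E[DF(D)]=0$ and $\mathbb EF(D)^2=\sigma^2$. By regularity, the affine part has the same total over $V_R$ for every $s$-set and every graph. Hence
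$$\mu_s^L(A)\propto e^{\mathcal H(A)},\qquad\mathcal H(A)=\sum_{v\in V_R}F(d_A(v)).$$
Put
$$h=H(\theta),\qquad t_*=\sqrt{2h}/\sigma,\qquad E=t_*\sigma^2.$$
By taking $C_0$ large, we make $t_*$ smaller than any required absolute constant.

### 5.1 Pairs of sets

Define the *overlap* $\rho=\rho(A,A')$ of two $s$-sets by $|A\cap A'|/n=\theta^2+\rho\,\theta(1-\theta)$. The number of ordered pairs with overlap $\rho$ is $\exp(n(2h-I(\rho))+o(n))$. Here $I(\rho)$ is the mutual information of two $\mathrm{Ber}(\theta)$ variables with correlation $\rho$.

A pair partitions $V_L$ into four classes. We write $\Phi_\rho$ for the corresponding reference law, and $F,F'$ for $F(d_A),F(d_{A'})$. The next lemma is proved in Appendix A.

**Lemma 5.1.** *For $\theta\le c_0$:*

1. *$F\ge-2$ and $\mathbb E_\Phi F^2e^{|F|}\le C\sigma^2$;*
2. *$\mathbb E_{\Phi_\rho}FF'\le\rho^2\sigma^2$;*
3. *$I(\rho)\ge(\rho-0.001)h$ for $\rho\ge0$, and $I(\rho)\ge2h\rho^2$ for $\rho\le1/5$.*

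**Lemma 5.2.** *Let $0<t\le1/4$. If the profile $p$ of a pair with overlap $\rho$ satisfies $\mathbb E_p(F+F')\ge2t\sigma^2$, then*
$$\mathrm{KL}(p\|\Phi_\rho)\ge t^2\sigma^2\Bigl(\frac1{1+\rho^2}-Ct\Bigr).$$

*Proof.* Let $t'=t/(1+\rho^2)$. Taylor's theorem and Lemma 5.1(1,2) give
$$\ln\mathbb E_{\Phi_\rho}e^{t'(F+F')}\le t'^2\sigma^2(1+\rho^2)+Ct^3\sigma^2.$$
Now apply Lemma 2.1(1) to $t'(F+F')$. ∎

### 5.2 The overlap gap

**Lemma 5.3.** *With high probability, no pair with overlap in $[1/4,1/2]$ satisfies $\mathcal H(A)+\mathcal H(A')\ge1.95En$.*

*Proof.* Apply (2.3) and Lemma 5.2 with $t=0.975t_*$, for which $t^2\sigma^2>1.9h$. There are polynomially many profiles. The expected number of such pairs with overlap $\rho$ is therefore at most
$$\exp\Bigl(nh\Bigl[2-\rho+0.001-\frac{1.9}{1+\rho^2}+Ct_*\Bigr]+o(n)\Bigr).$$
On $[1/4,1/2]$ we have $(2-\rho)(1+\rho^2)\le15/8$, so the bracket is at most $-0.01$. Summing over the at most $n$ overlaps proves the lemma. ∎

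**Lemma 5.4.** *With high probability, there are $s$-sets $A_1,A_2$ with overlap less than $1/5$ and $\mathcal H(A_1),\mathcal H(A_2)\ge0.985En$.*

*Proof.* For $0<t\le1/4$, let
$$p_t(j)=(1+tF(j))\Pr[D=j].$$
This is a distribution of full support with mean $\Delta\theta$, and $\mathbb E_{p_t}F=t\sigma^2$. It is within $o(1)$ of an admissible profile: round the entries with $j\ge2$, and solve for the other two. We use this rounding without further mention.

For $x\ge-1/2$ we have $(1+x)\ln(1+x)\le x+x^2/2+|x|^3$. Hence Lemma 5.1(1) gives
$$K:=\mathrm{KL}(p_t\|\Phi)\le\tfrac12t^2\sigma^2(1+Ct).$$

Take $t=0.99t_*$, and let $\mathcal N$ count the $s$-sets with profile $p_t$. By (2.3), $\mathbb E\mathcal N=e^{n(h-K)+o(n)}$. The expected number of ordered pairs of such sets with overlap $\rho$ is at most $(\mathbb E\mathcal N)^2e^{-n\Lambda(\rho)+o(n)}$, where
$$\Lambda(\rho)=I(\rho)-2K+\min_p\mathrm{KL}(p\|\Phi_\rho).$$
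The minimum is over pair profiles under which $d_A$ and $d_{A'}$ both have law $p_t$.

For $\rho<1/5$, apply Lemma 2.1(1) to $\ln(1+tF)+\ln(1+tF')$. With Lemma 5.1(2), this gives $\mathrm{KL}(p\|\Phi_\rho)\ge2K-t^2\sigma^2\rho^2$. Therefore
$$\Lambda(\rho)\ge I(\rho)-2h\rho^2\ge0.$$
For $\rho\ge1/5$, Lemma 5.2 and $2\rho^2/(1+\rho^2)\le\rho$ give
$$\Lambda(\rho)\ge h\,(\rho-0.001-0.99^2\rho-Ct_*)\ge0.002h.$$

By the Paley–Zygmund inequality, $\mathcal N\ge\mathbb E\mathcal N/2$ with probability $e^{-o(n)}$. By Markov's inequality, fewer than $(\mathbb E\mathcal N)^2/4$ of the pairs have overlap at least $1/5$, except with probability $e^{-\Omega(n)}$. Thus
$$\Xi=\max_{\rho(A,A')<1/5}\min\{\mathcal H(A),\mathcal H(A')\}$$
is at least $(0.99E-o(1))n$ with probability $e^{-o(n)}$.

Switching two pairs of the matching changes $\Xi$ by $O_\Delta(1)$. Azuma's inequality gives $\Pr[|\Xi-\mathbb E\Xi|\ge\gamma n]\le2e^{-\Omega_\Delta(\gamma^2n)}$ for every $\gamma>0$. It follows that $\mathbb E\Xi\ge(0.99E-o(1))n$, and then that $\Xi\ge0.985En$ with high probability. ∎

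*Proof of Theorem 1.3(a).* Take $A_1,A_2$ from Lemma 5.4. Divide the $s$-sets into three regions by their overlap with $A_1$: above $1/2$, in $[1/4,1/2]$, and below $1/4$.

The first and last regions contain $A_1$ and $A_2$, so each has weight at least $e^{0.985En}$. By Lemma 5.3, the middle region has weight at most
$$e^{hn+0.965En}\le e^{0.975En},$$
because $h/E=t_*/2$ is small.

Replacing at most $s/8$ vertices changes the overlap by at most $1/4$. So the chain can leave an outer region only by entering the middle one, and the stationary flow out is at most the probability of the middle region. One of the outer regions has probability at most $1/2$. The mixing time is therefore at least $\frac14e^{0.01En}$.

For the second claim, apply Lemma 5.2 with $A'=A$ and $t=2t_*$. Together with (G4), it shows that $\mathcal H(A)\le2En$ for every $s$-set. Thus
$$\sum_Ae^{\mathcal H(A)}\le e^{n(h+2t_*\sigma^2)}.$$
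On the other hand, $\mathrm{KL}(p_t\|\Phi)\le t^2\sigma^2$ because $\ln(1+x)\le x$. Counting only the sets with profile $p_{1/4}$ gives
$$\mathbb E\sum_Ae^{\mathcal H(A)}\ge e^{n(h+3\sigma^2/16)-o(n)}.$$
The claim follows once $t_*<1/32$. ∎

*Proof of Theorem 1.1(b).* Since $\lambda\le1$, the hypothesis implies $\varepsilon\ge\Delta^{-1/3}$. So $\theta=1/(\varepsilon\Delta)$ is at most $\Delta^{-2/3}$. At this density, inequality (A.1) below gives $\sigma\ge c\lambda\varepsilon$, while $H(\theta)\le2\ell/(\varepsilon\Delta)$. Hence
$$\frac{\sigma^2}{H(\theta)}\ge\frac{c\lambda^2\varepsilon^3\Delta}{\ell}\ge cC_0^2\ge C_0,$$
and Theorem 1.3(a) applies. ∎

## 6 The Approximation Algorithm

*Proof of Corollary 1.2.* Define $q_A$ as in Section 4 for sets of any size. Then
$$Z_0^L=(1+\lambda)^n,\qquad\frac{Z_{s+1}^L}{Z_s^L}=\frac{\lambda}{s+1}\,\mathbb E_{A\sim\mu_s^L}\sum_{x\notin A}q_A(x).$$
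The random sum lies between $2^{-\Delta}(n-s)$ and $n-s$, and Theorem 1.1(a) supplies approximate samples from every $\mu_s^L$.

Given a tolerance $\eta\in(0,1)$, Hoeffding's inequality lets us estimate each ratio within relative error $\eta/(2n)$, with failure probability $1/(4n)$, in time $\mathrm{poly}(n,1/\eta)$. With probability at least $3/4$, the partial products then approximate all the $Z_s^L$, and their sum, within relative error $\eta$. ∎

## References

- **[BCDP06]** A.-S. Boudou, P. Caputo, P. Dai Pra, G. Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. *J. Funct. Anal.* 232, 2006.
- **[BDH22]** G. Brito, I. Dumitriu, K. D. Harris. Spectral gap in random bipartite biregular graphs and applications. *Combin. Probab. Comput.* 31, 2022.
- **[BL06]** Y. Bilu, N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica* 26, 2006.
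- **[CL26]** X. Chen, K. Liu. Spectral gap of down-up walks via trickle-down: a simplified and sharpened analysis. arXiv:2609.19514.
- **[Fri90]** A. Frieze. On the independence number of random graphs. *Discrete Math.* 81, 1990.
- **[GJM+26]** A. Göbel, M. Jenssen, M. Michelen, M. Pappik, W. Perkins, L. Schiller. A simple proof of rapid mixing on random regular graphs beyond uniqueness. arXiv:2606.27545.
- **[GKSW26]** A. Geisler, M. Kang, M. Sarantis, R. Wdowinski. Sampling from the antiferromagnetic Ising model on bipartite, regular expander graphs. arXiv:2603.02101.
- **[GL18]** D. Gamarnik, Q. Li. Finding a large submatrix of a Gaussian random matrix. *Ann. Statist.* 46, 2018.
- **[KKO13]** Y. Kondratiev, T. Kuna, N. Ohlerich. Spectral gap for Glauber type dynamics for a special class of potentials. *Electron. J. Probab.* 18, 2013.
- **[KOT26]** N. Kocurek, S. Oveis Gharan, D. Tjowasi. Sampling from the hardcore model on random regular bipartite graphs above the uniqueness threshold. arXiv:2604.21847.
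- **[LP17]** D. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.
- **[LY26]** Z. Li, K. Yang. An FPRAS for antiferromagnetic Ising models on random regular bipartite graphs. arXiv:2608.18612.
- **[NP26]** I. Narang, W. Perkins. The hard-core model on bipartite spectral expanders: counting and sampling at all fugacities. arXiv:2608.03848.
- **[NPWW26]** I. Narang, W. Perkins, Y. Wang, T. L. H. Wee. Computational thresholds for balanced and fixed-slice independent sets in bipartite graphs. arXiv:2608.02503.
- **[Wor99]** N. Wormald. Models of random regular graphs. *Surveys in Combinatorics*, 1999.

## Appendix A. Deferred Proofs

*Proof of Proposition 2.3.* With high probability, the second singular value of the biadjacency matrix is at most $2\sqrt{\Delta-1}+o(1)$ [BDH22]. This gives (G1).

Two intersecting $4$-cycles form a bounded subgraph with more edges than vertices. The expected number of these is $O_\Delta(1/n)$, which gives (G2).

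For (G3), let $|X|=i\le2n\Delta^{-4}$, and expose the half-edges of $X$ one at a time. Each reaches a previously reached vertex with probability at most $2\Delta i/n$. The failure probability is thus at most
$$\sum_i\binom ni\binom{\Delta i}{4i}\Bigl(\frac{2\Delta i}n\Bigr)^{4i}\le\sum_i\bigl(16e\,\Delta^8(i/n)^3\bigr)^i=o(1).$$

Finally, the number of partitions with given class densities is at most $e^{nH'}$, where $H'$ is the entropy of the densities. There are $n^{O_\Delta(1)}$ choices of densities and profile. A union bound using (2.3) gives (G4). ∎

*Proof of Lemma 5.1.* Regard $F(D)$ as a function of $\Delta$ independent $\mathrm{Ber}(\theta)$ bits, and expand it in the orthonormal product basis. Let $w_i$ be its squared weight at degree $i$. Then $w_0=w_1=0$, so
$$\mathbb E_{\Phi_\rho}FF'=\sum_{i\ge2}\rho^iw_i\le\rho^2\sigma^2.$$
This is part 2.

Each coefficient of degree two equals $\theta(1-\theta)\,\mathbb E\ln(1+\delta_{D''})$, where $D''\sim\mathrm{Bin}(\Delta-2,\theta)$. With $m=\Delta\theta$, (2.1) therefore gives
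$$\sigma\ge\sqrt{w_2}\ge c\lambda\varepsilon^2m(1-\varepsilon\theta)^\Delta.\tag{A.1}$$
This holds for every $\theta\le1/2$.

For part 1, write
$$F(j)=\ln\varphi_j-\mathbb E\ln\varphi_D+(j-m)\,\mathbb E\phi_{D'},\qquad D'\sim\mathrm{Bin}(\Delta-1,\theta).$$
By (2.1), $0\le\mathbb E\phi_{D'}\le\kappa:=2\lambda\varepsilon(1-\varepsilon\theta)^\Delta$. We have $\kappa m\le1$ and $\kappa\le2\varepsilon$. Thus $F\ge-2$ and $|F(j)|\le2+\kappa j$, and (A.1) gives $\sigma\ge c\kappa^2m$.

The values $j\le e^6/\kappa$ have $|F(j)|\le C$, so they contribute at most $C\sigma^2$ to $\mathbb EF^2e^{|F|}$. For the other values, use $\Pr[D=j]\le(em/j)^j$ and $F(j)^2e^{|F(j)|}\le e^{4+4j}$. They contribute at most
$$e^4\sum_{j>e^6/\kappa}(\kappa m/e)^j\le e^4(\kappa m)^2\sum_{j>e^6/\kappa}e^{-j}\le C\kappa^4m^2\le C\sigma^2.$$

For part 3, put $q=\theta+\rho(1-\theta)\ge\rho$, and let $K_q=\mathrm{KL}(\mathrm{Ber}(q)\|\mathrm{Ber}(\theta))$. Then $I(\rho)\ge\theta K_q$ and $\theta\ln(1/\theta)\le h\le\theta\ln(e/\theta)$. For $\rho\ge0$, the bound $K_q\ge q\ln(1/\theta)-\ln2$ gives
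$$I(\rho)\ge\rho h-2\theta\ge(\rho-0.001)h.$$
For $\rho\le1/5$, we use
$$K_q\ge q\ln\frac q\theta-q+\theta\ge\frac{(q-\theta)^2}{2(q+\theta)}.$$
If $q\le\sqrt\theta$, the last expression is at least $\rho^2(1-\theta)^2/(4\sqrt\theta)$. If $q>\sqrt\theta$, then $q\ge\rho\ge5\rho^2$, so the middle expression is at least $5\rho^2(\frac12\ln(1/\theta)-1)$. For small $c_0$, both quantities are at least $2\rho^2\ln(e/\theta)$. Hence $I(\rho)\ge2h\rho^2$. ∎
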